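# Resource Pooling Recovers Synergy Between Groups in Random Logic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a noisy environment can cooperate by pooling information or by pooling resources. Kemp, Kline and Bettencourt showed that in a random logic circuit with $l$ signals, a group that sees $k$ of them grows at a rate $\gamma$ of order $2^{-(l-k)}$. We ask how much of the missing synergy returns when such groups share resources but not signals. For a known circuit and fair odds, we determine the optimal pooled growth rate up to a factor $1+o(1)$ whenever $l-k\to\infty$ and $k/l$ tends to a limit other than $\alpha_1\approx0.110$. There are three phases. Below $\alpha_1$, the pool extracts the information in all interactions of order at most $k$. Above $\alpha_2\approx0.360$, it grows at the rate $2\sqrt{\gamma/\pi}$, which halves the exponent, and the number of groups needed is of order $1/\sqrt\gamma$. The intermediate phase has its own exponent. For the uniform prior we also find the limit at fixed $l-k$. Groups that each lack one signal recover, on average, all but at most $1/(l+1)$ nats of the total information. Groups that each lack two or more leave a gap.

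## I. Introduction

Many societies cooperate at two levels. Members of a firm share what they know, while firms share risk through common owners, lenders and insurers. Theories of multiplicative growth have mostly treated these levels separately.

One line of work concerns resources. Agents who periodically share their wealth reduce its volatility and so raise its long-term growth rate [1–3]. Another concerns information. At fair odds, the best growth rate of an investor is the mutual information between the investor's signal and the environment [4]. Kemp, Kline and Bettencourt [5] extended this to groups and showed that synergy among signals raises growth. In their uniform XOR (UXOR) environment, each missing signal roughly halves a group's rate. They expected the two kinds of pooling to be in tension, because decisions based on shared signals give correlated returns.

Sharing resources can also aggregate information. Rivoire and Leibler [6] and Kobayashi and Sughiyama [7] showed that a population of individual sensors can grow faster than the information in one sensor would allow, and that individual Bayesian behavior is then no longer optimal. Salahshour and Rouhani [8] added local communication. In those models the sensors make noisy observations of the environmental state, and pooling averages out the noise. A related fact in forecasting is that an average of calibrated forecasts is too cautious [9].

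These results leave open what happens when the signals are independent and almost all the information is synergistic, a kind of structure that is typical of large random systems [10]. For the pure XOR gate, resource pooling achieves nothing, since no incomplete group knows anything. For the random gate of Ref. [5], the question appears not to have been posed.

Here we answer it. We derive an asymptotically exact formula for the best growth rate of groups that pool information internally and resources externally. The formula has two phase transitions in group size. We also find asymptotically optimal strategies and, in the two upper phases, the number of groups that the pool needs.

## II. Theory of Pooled Growth

### A. Groups that share their resources

In each round, a signal vector $s$ is drawn uniformly from $\{-1,1\}^l$, and an event $E\in\{-1,1\}$ follows with probability
$$P(e|s)=\tfrac12\,[1+e\,\theta(s)].$$
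Rounds are independent, the function $\theta$ is known, and the odds are fair, so event $e$ pays $1/P(e)$. Logarithms are natural unless marked otherwise.

We identify a group with the set $A\subseteq\{1,\dots,l\}$ of signals that its members hold. As in Ref. [5], different groups may hold the same signal. Group $A$ places a fraction $\frac12[1+ef_A(s)]$ of its resources on $e$. Its *bet* $f_A$ takes values in $[-1,1]$ and depends only on the signals in $A$.

Before each round, a common pool gives each group a fixed share $w_A$ of the resources. After the round it collects all returns. No signal passes between groups, although the shares and betting rules are agreed in advance, as in a team problem [11]. The pool therefore acts as one investor with the bet
$$F=\sum_Aw_Af_A .\tag{1}$$

Write $\langle f,g\rangle=2^{-l}\sum_sf(s)g(s)$, and let $\|\cdot\|_p$ be the corresponding norms. Define
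$$u(x,y)=\tfrac{1+x}2\log(1+y)+\tfrac{1-x}2\log(1-y),\qquad \psi(x)=u(x,x).$$
With $\bar\theta=\langle\theta,1\rangle$, the long-term growth rate of the pool is
$$\mathcal L(F)-\psi(\bar\theta),\qquad \mathcal L(F)=2^{-l}\sum_su(\theta(s),F(s)).\tag{2}$$
We denote by $\Gamma_{l,k}$ the maximum of (2) over all shares and bets of groups with $k$ signals. It lies between $0$ and the total information $I(E;\boldsymbol S)$. We write $\lambda=l-k$ for the number of signals that each group lacks.

### B. Two limits on pooled growth

Expand $\theta=\sum_T\hat\theta(T)\chi_T$, where $\chi_T(s)=\prod_{i\in T}s_i$. We call the term indexed by $T$ an interaction of order $|T|$. Averaging over the signals outside $A$ gives
$$\Pi_A\theta=\sum_{T\subseteq A}\hat\theta(T)\chi_T .$$
A group on its own bets $\Pi_A\theta$ and grows at the rate $\gamma_A=I(E;\boldsymbol S_A)$.

The first limit on the pool is that $F$ contains no interaction of order above $k$. The second is that no group can stake more than its share. Since $\log(1+x)\le x$,
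$$\mathcal L(F)\le\sum_Aw_A\langle\Pi_A\theta,f_A\rangle\le\max_A\|\Pi_A\theta\|_1 .\tag{3}$$
When $\Pi_A\theta$ is small, $\gamma_A$ is quadratic in it, whereas the bound (3) is linear. This leaves room for a large gain.

To obtain that gain, groups must change their behavior. If each keeps the bet $\Pi_A\theta$, then (3) and $\psi(x)\ge x^2/2$ bound the pooled rate by $2\max_A\gamma_A+\psi(\bar\theta)$. Removing volatility alone can thus do little more than double the growth rate.

## III. Pooling in Random Logic Circuits

The UXOR gate outputs the parity of $s$ with probability $p_s$, where the $p_s$ are independent and uniform on $[0,1]$. The values $\theta(s)$ are then independent and uniform on $[-1,1]$.

In Theorems 1 and 2 we allow the $\theta(s)$ to be independent draws from any fixed symmetric prior on $[-1,1]$ with variance $\sigma^2>0$. The uniform prior has $\sigma^2=1/3$. The symbol $\mathbb E$ averages over the prior and any auxiliary randomness.

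Since $\psi(x)=x^2/2+O(x^4)$, a single group has mean growth rate
$$\gamma=\mathbb E\gamma_A\sim\tfrac12\sigma^2\,(2^k-1)\,2^{-l}\qquad(k\ge1,\ \lambda\to\infty).\tag{4}$$
This is the exponential law of Ref. [5].

### A. The pooled growth rate

A given interaction of order $j\le k$ is visible to a fraction
$$q_j=\binom kj\Big/\binom lj$$
of all groups of size $k$. These fractions determine the pooled rate through
$$\Phi=\min_{\tau\ge0}\left\{\frac\tau\pi+\frac{\sigma^2}{2^{l+1}}\sum_{j=0}^k\binom lj\frac{q_j}{q_j+\tau}\right\}.\tag{5}$$
Let $h$ be the binary entropy in bits. Define $\alpha_1\in(0,\frac12)$ and $\alpha_2\in(0,1)$ by
$$h(\alpha_1)=\tfrac12,\qquad h(\alpha_2/2)=\tfrac12(1+\alpha_2).$$
Numerically, $\alpha_1\approx0.110$ and $\alpha_2\approx0.360$.

**Theorem 1.** *Let $l\to\infty$ with $k\ge1$, $\lambda\to\infty$ and $k/l\to\alpha\in[0,1]$, where $\alpha\ne\alpha_1$. Then*
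$$\mathbb E\,\big|\Gamma_{l,k}/\Phi-1\big|\to0 .$$
*Moreover, $\Phi$ has the following three phases.*

*(I) If $\alpha<\alpha_1$, then for all large $l$,*
$$\Phi=\frac{\sigma^2}{2^{l+1}}\sum_{j\le k}\binom lj .$$

*(II) If $\alpha_1<\alpha\le\alpha_2$, then $\Phi=2^{-(1-h(\beta))l+o(l)}$, where $\beta$ is the unique solution in $[\alpha/2,\alpha)$ of*
$$2h(\beta)=1+\alpha\,h(\beta/\alpha).$$

*(III) If $\alpha>\alpha_2$, then*
$$\Phi\sim\sigma\sqrt{2/\pi}\;2^{-\lambda/2}\sim2\sqrt{\gamma/\pi}.$$

The proof is in Apps. A–C. In phase I only the limit on interaction order matters. In phase III only the limit (3) on stakes matters, and the relation between $\Phi$ and $\gamma$ does not depend on the prior. In phase II both limits matter.

The table gives the exponent $\xi$ for which the growth rate is $2^{-\xi l+o(l)}$.

| $\alpha$ | 0.05 | $\alpha_1$ | 0.25 | $\alpha_2$ | 0.5 | 0.8 |
|---|---|---|---|---|---|---|
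| One group | 0.95 | 0.89 | 0.75 | 0.64 | 0.50 | 0.20 |
| Pool | 0.71 | 0.50 | 0.38 | 0.32 | 0.25 | 0.10 |

The entry at $\alpha_1$ follows from the neighboring phases, because $\Gamma_{l,k}$ is nondecreasing in $k$. We do not determine the prefactor at that point.

#### 1. How the groups should bet

Let $\tau$ be the minimizer in (5). In phases II and III, an asymptotically optimal strategy gives all groups equal shares. Group $A$ stakes nearly everything on the sign of
$$R_A(s)=\sum_{T\subseteq A}\frac{\tau}{q_{|T|}+\tau}\,\hat\theta(T)\chi_T(s).\tag{6}$$
Each group thus discounts the interactions that are visible to more than a fraction $\tau$ of the pool. This lowers the correlation between the groups' bets, and the pool's net bet remains small.

The weights in (6) have the form of a ridge filter. A related equivalence between feature subsampling and ridge regression is known for least-squares ensembles [12].

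#### 2. How many groups are needed

Let $\Gamma^{(M)}_{l,k}$ be the best rate of a pool with at most $M$ groups of size $k$. The groups may be selected with full knowledge of $\theta$.

**Theorem 2.** *Take the limit of Theorem 1 with $\alpha>\alpha_1$ and $\alpha\ne\alpha_2$, and let $M=M(l)\ge1$.*

*(a) If $M\Phi\to\infty$, then the optimal rate of $M$ independent, uniformly random groups, divided by $\Phi$, tends to $1$ in $L^1$.*

*(b) If $M\Phi\to0$, then $\mathbb E\,\Gamma^{(M)}_{l,k}=o(\Phi)$.*

The required number of groups is therefore the reciprocal of the growth rate that they achieve. A smaller pool cannot compensate by selecting the most synergistic groups. The proof is in App. D.

### B. Groups with almost complete signals

We now fix $\lambda$ and take the uniform prior. The total information tends to $\log2-\frac12\approx0.193$ nats [5]. A single group lacking one signal obtains only $\frac43\log2-\frac56\approx0.091$ nats in the limit.

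Let $m=2^\lambda$, and let $X_1,\dots,X_m$ be independent and uniform on $[-1,1]$. For a symmetric measurable function $\phi:[-1,1]^m\to[-1,1]$, put $F_\phi(x)=\mathbb E\,\phi(x,X_2,\dots,X_m)$. Define
$$\Gamma^*_\lambda=\sup_\phi\ \mathbb E\,u\big(X_1,F_\phi(X_1)\big).\tag{7}$$

**Theorem 3.** *Assume the uniform prior.*

*(a) For every $l\ge1$,*
$$0\le\mathbb E\big[I(E;\boldsymbol S)-\Gamma_{l,l-1}\big]\le\log\frac{l+2}{l+1}\le\frac1{l+1}.$$

*(b) For fixed $\lambda\ge1$, $\Gamma_{l,l-\lambda}\to\Gamma^*_\lambda$ in $L^1$ as $l\to\infty$. The limit equals $\log2-\frac12$ if $\lambda=1$ and is strictly smaller if $\lambda\ge2$.*

The strategy behind (a) is a vote. Each of the $l$ groups stakes almost everything on the outcome that it finds more likely. Under the uniform prior, the fraction of votes for an outcome then estimates its probability given *all* the signals. The proof is in App. E.

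## IV. Discussion

In random logic circuits, information pooling and resource pooling reinforce each other. Sharing signals within groups exposes high-order interactions, and sharing resources between groups combines interactions that no one group sees. In terms of exponents, a pool of groups that each hold 11% of the signals does as well as a single group that holds half of them.

The tension anticipated in Ref. [5] has a precise boundary in this model. Above $\alpha_2$, the groups can decorrelate their bets at no leading-order cost, and the pool attains the volatility-free bound (3). Below $\alpha_2$, overlap among their signals keeps the pool exponentially below that bound.

These gains assume a known circuit, independent signals and binding agreements to share. We have not addressed how groups would learn the filter (6), or how the agreements would be enforced. The prefactor at $\alpha_1$ also remains open.

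## V. Appendix

Throughout, $v=\sigma^22^{-l}$. The coefficients $\hat\theta(T)$ are centered and uncorrelated, with variance $v$. Positive constants $c,C$ may depend on the prior and on the sequence $k(l)$, but not on $l$. We write $\operatorname{av}_A$ for the average over all groups of size $k$.

### A. Basic inequalities

For $|x|\le1$ and real $z$,
$$\log(1+x)\le x-\tfrac12x^2+\tfrac13|x|^3\le x-\tfrac16x^2,\tag{8}$$
$$\tfrac13|x|^3\le\tfrac12(x-z)^2+72|z|^3.\tag{9}$$
To check (9), note that if $|z|\le|x|/6$, the first term on the right is at least $\frac{25}{72}x^2$. Otherwise the second term suffices.

Let $G$ be any real function of $s$, and put $R=\theta-G$. Recall that $\mathcal L(F)$ is the mean of $\log(1+EF)$. Taking $x=EF$ and $z=EG$ in (8) and (9) gives
$$\mathcal L(F)\le\langle R,F\rangle+\tfrac12\|G\|_2^2+72\|G\|_3^3 .\tag{10}$$
If $|F|\le1-\epsilon$, Taylor's theorem gives
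$$\mathcal L(F)\ge\langle R,F\rangle+\tfrac12\|G\|_2^2-\tfrac12\|F-G\|_2^2-C_\epsilon\|F\|_3^3 .\tag{11}$$

We use two standard concentration results [13]. First, by Hoeffding's inequality, any linear form $Y$ in the $\theta(s)$ satisfies
$$P(|Y|>t)\le2e^{-\sigma^2t^2/(2\operatorname{Var}Y)},\qquad \mathbb E|Y|^3\le C(\operatorname{Var}Y)^{3/2}.\tag{12}$$
Second, a convex, Euclidean 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ [13, Thm. 6.10]. If $Y_1,\dots,Y_n$ are seminorms of $\theta$, each bounded by $\|\theta\|_2$, a union bound therefore gives
$$\mathbb E\max_i\,(Y_i-\mathbb EY_i)_+^2\le C\,2^{-l}\log(2n).\tag{13}$$

### B. The three phases of $\Phi$

The function $h(\alpha/2)-(1+\alpha)/2$ is strictly concave and negative at $0$. It vanishes at $1$ with negative slope. Hence $\alpha_2$ is well defined, and the function is positive exactly on $(\alpha_2,1)$.

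Put
$$a_j=2^{-l}\binom lj,\qquad b_j=\Big[2^{-l}\binom kj\Big]^{1/2},\qquad\Psi=\max_{j\le k}\min(a_j,b_j).$$
The $j$th summand in (5), with its prefactor, equals $\frac12\sigma^2(1/a_j+\tau/b_j^2)^{-1}$. This is within constant factors of $\min(a_j,b_j^2/\tau)$. For a lower bound on $\Phi$, keep one summand and distinguish $\tau\ge b_j$ from $\tau<b_j$. For an upper bound, take $\tau=\Psi$. The result is
$$c\Psi\le\Phi\le Cl\,\Psi.\tag{14}$$

*Phase I.* The expression minimized in (5) is convex in $\tau$. Its derivative at $0$ is
$$\frac1\pi-\frac v2\sum_{j\le k}\binom lj\Big/q_j .\tag{15}$$
For $\alpha<\alpha_1$,
$$v\sum_{j\le k}\binom lj\Big/q_j\le v(k+1)\binom lk^2\le2^{-cl}\tag{16}$$
for large $l$. The minimizer is therefore $\tau=0$, which gives (I).

*Phase II.* By Stirling's formula,
$$\frac1l\log_2\Psi\to\max_{0\le\beta\le\alpha}\min\Big\{h(\beta)-1,\ \tfrac12\big[\alpha h(\beta/\alpha)-1\big]\Big\}.$$
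Both entries increase on $[0,\alpha/2]$. On $[\alpha/2,\alpha]$ the first increases and the second decreases. The first is at most the second at $\alpha/2$, because $\alpha\le\alpha_2$. It exceeds the second at $\alpha$, because $\alpha>\alpha_1$. The maximum is thus at their unique crossing, which gives (II). The equation for $\beta$ also shows that $h(\beta)>\frac12$.

*Phase III.* Let $J$ be binomial with parameters $k$ and $\frac12$. The expression in (5) equals
$$\frac\tau\pi+\frac{\sigma^2}2\,2^{-\lambda}\,\mathbb E\frac1{q_J+\tau}.$$
Dropping $q_J$ and optimizing shows, for every $k$, that
$$\Phi\le\sigma\sqrt{2/\pi}\;2^{-\lambda/2}.\tag{17}$$
Now let $\alpha>\alpha_2$, and consider the event $|J-k/2|\le k^{2/3}$, whose probability tends to $1$. On this event $q_J=o(2^{-\lambda/2})$ uniformly:

- If $\alpha<1$, then $q_J=2^{[\alpha-h(\alpha/2)]l+o(l)}$, and $\alpha-h(\alpha/2)<(\alpha-1)/2$.
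- If $\alpha=1$, then $q_J=\binom{l-J}\lambda/\binom l\lambda\le(1-J/l)^\lambda\le0.6^\lambda$ for large $l$.

Restricting the expectation to this event and optimizing over $\tau$ gives a lower bound asymptotic to (17). This proves (III).

*Consequences.* In every phase, (17) and the term $j=1$ in (14) give
$$\Phi\to0,\qquad2^{-l}=o(\Phi).\tag{18}$$
For $\alpha>\alpha_1$, statements (II) and (III) give, for large $l$,
$$\Phi\ge2^{-(1/2-c)l},\qquad2^{-\lambda}=o(\Phi).\tag{19}$$
For $\alpha>\alpha_1$ the minimizer $\tau$ is also positive for large $l$. Indeed, if $k\le l/2$, the term $j=k$ makes (15) negative. If $k>l/2$, the value at $\tau=0$ is at least $\sigma^2/4$, which exceeds $\Phi$.

### C. The optimal pooled growth rate

Let $\tau$ be the minimizer in (5). Set $t_j=q_j/(q_j+\tau)$ for $j\le k$ and $t_j=0$ for $j>k$. Define
$$G=\sum_Tt_{|T|}\hat\theta(T)\chi_T,\qquad R=\theta-G,\qquad R_A=\Pi_AR .$$
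When $\tau>0$, this $R_A$ is the function in (6). The variances of $G(s)$ and $R_A(s)$ do not depend on $s$ or $A$. They are
$$g^2=v\sum_j\binom ljt_j^2,\qquad r^2=v\sum_j\binom kj(1-t_j)^2 .$$
The identity $q_j(1-t_j)=\tau t_j$ gives
$$\operatorname{av}_AR_A=\tau G.\tag{20}$$
If $\tau=0$, then $r=0$. If $\tau>0$, stationarity in (5) says that $r^2=2\tau^2/\pi$. Substituting $t_j=t_j^2+t_j(1-t_j)$ in (5), we obtain in both cases
$$r=\sqrt{2/\pi}\;\tau,\qquad\Phi=\tfrac12g^2+\sqrt{2/\pi}\;r.\tag{21}$$

Next, $\|G\|_2^2=2^{-l}\theta^{\mathsf T}Q\theta$, where $Q$ is symmetric with eigenvalues $t_{|T|}^2\in[0,1]$. By independence,
$$\operatorname{Var}(\theta^{\mathsf T}Q\theta)\le2\operatorname{tr}Q^2\le2\operatorname{tr}Q=2g^2/v .$$
Hence $\operatorname{Var}\|G\|_2^2\le C2^{-l}g^2$. Since $g^2\le2\Phi$, (12) and (18) give
$$\mathbb E\big|\|G\|_2^2-g^2\big|=o(\Phi),\qquad\mathbb E\|G\|_3^3\le Cg^3=o(\Phi).\tag{22}$$
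Also $\mathbb E\psi(\bar\theta)\le\mathbb E\bar\theta^2=v=o(\Phi)$, so the last term of (2) is negligible.

We will show that $\mathbb E(\Gamma_{l,k}-\Phi)_+=o(\Phi)$ and $\mathbb E\Gamma_{l,k}\ge(1-o(1))\Phi$. Together these imply the convergence in Theorem 1.

#### 1. Gaussian comparison

Suppose that $\alpha>\alpha_1$. Fix $s$ and write $Y_A=R_A(s)/r$ and $\rho_{AB}=\mathbb E\,Y_AY_B$.

The variable $Y_A$ is a linear form $\sum_yc_y\theta(y)$ with variance $1$. Its coefficient $c_y$ depends only on the coordinates of $y$ in $A$, so each coefficient is repeated $2^\lambda$ times. Therefore $c_y^2\le2^{-\lambda}/\sigma^2$ and $\sum_yc_y^4\le2^{-\lambda}/\sigma^4$.

Let $H$ be a fixed smooth function whose fourth partial derivatives are $O(1+|x|+|x'|)$ at $(x,x')$. Then, uniformly in $s$, $A$ and $B$,
$$\mathbb EH(Y_A,Y_B)=\mathbb EH(Z,Z')+O(2^{-\lambda}),\tag{23}$$
where $Z,Z'$ are standard Gaussians with correlation $\rho_{AB}$.

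This follows from Lindeberg's replacement method [14, Ch. 11]. Replace the $\theta(y)$ one at a time by centered Gaussians of variance $\sigma^2$. The first three moments agree because the prior is symmetric. The remaining partial sums are independent of the variable being replaced and have variance at most $1$. By Taylor's theorem, each step costs $O(c_y^4+c_y'^4)$, where the $c'_y$ are the coefficients of $Y_B$. Summing over $y$ gives (23).

#### 2. Upper bound

For any pooled bet (1), we have $\langle R,F\rangle=\sum_Aw_A\langle R_A,f_A\rangle$. By (10),
$$\Gamma_{l,k}\le\max_A\|R_A\|_1+\tfrac12\|G\|_2^2+72\|G\|_3^3 .$$
In phase I the first term vanishes.

Otherwise, apply (23) to $\sqrt{x^2+\epsilon^2}$, and let $\epsilon\to0$ after $l\to\infty$. This gives $\mathbb E\|R_A\|_1\le(\sqrt{2/\pi}+o(1))\,r$. Each $\|R_A\|_1$ is a seminorm of $\theta$ bounded by $\|\theta\|_2$. By (13) and (19),
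$$\mathbb E\max_A\big(\|R_A\|_1-\mathbb E\|R_A\|_1\big)_+\le C\sqrt l\,2^{-l/2}=o(\Phi).$$
In both cases, (21) and (22) now give $\mathbb E(\Gamma_{l,k}-\Phi)_+=o(\Phi)$.

#### 3. Lower bound in phase I

Here $G$ is the projection of $\theta$ onto interactions of order at most $k$. Define
$$f_A=\sum_{T\subseteq A}\hat\theta(T)\chi_T/q_{|T|},$$
so that $\operatorname{av}_Af_A=G$. The variance of $f_A(s)$ is the left side of (16). By (12) and a union bound over at most $4^l$ pairs $(A,s)$, all these functions are bounded by $\frac12$, except with probability $o(2^{-l})$.

When they are, use equal shares and these bets. Since $\langle R,G\rangle=0$, (11) gives $\mathcal L(G)\ge\frac12\|G\|_2^2-C\|G\|_3^3$. On the exceptional event use $F=0$. As $\|G\|_2\le1$ always, (21) and (22) give $\mathbb E\Gamma_{l,k}\ge(1-o(1))\Phi$.

#### 4. Overlap between groups

Let $\alpha>\alpha_1$. We claim that
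$$0\le\rho_{AB}\le1,\qquad\operatorname{av}_{A,B}\rho_{AB}^3=o(\Phi).\tag{24}$$
We have
$$\rho_{AB}=\frac{\sum_{T\subseteq A\cap B}(1-t_{|T|})^2}{\sum_{T\subseteq A}(1-t_{|T|})^2}.$$
Put $d=|A\setminus B|$. The weight $1-t_j$ is nondecreasing in $j$. Each $T\subseteq A\cap B$ therefore has $2^d$ extensions by subsets of $A\setminus B$, each of at least the same weight. Thus $0\le\rho_{AB}\le2^{-d}$. By (20) and (21),
$$\operatorname{av}_{A,B}\rho_{AB}=\tau^2g^2/r^2=\tfrac\pi2g^2\le\pi\Phi .$$
For every fixed integer $D\ge1$, it follows that
$$\operatorname{av}_{A,B}\rho_{AB}^3\le4^{-D}\pi\Phi+P(d\le D),$$
where the probability is over independent uniform groups $A,B$. The last term is $o(\Phi)$:

- If $\alpha\le\frac12$, then $P(d\le D)\le(D+1)l^{2D}/\binom lk=2^{-h(\alpha)l+o(l)}$. This is $o(\Phi)$ by (19), since $h(\alpha)>\frac12$.
- If $\alpha>\frac12$, note that $d\le D$ forces $B^c$ to contain $\lambda-D$ elements of $A^c$. Hence $P(d\le D)\le\binom\lambda D(\lambda/l)^{\lambda-D}\le\lambda^D2^{D-\lambda}$ for large $l$. This is $o(\Phi)$ by (III).

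Letting $D\to\infty$ proves (24).

#### 5. Lower bound in phases II and III

Fix $\epsilon\in(0,1)$ and let $\phi(x)=(1-\epsilon)\tanh(x/\epsilon)$. Use equal shares and the bets $f_A=\phi(R_A/r)$. For a standard Gaussian $Z$, write
$$\kappa=\sqrt{\pi/2}\;\mathbb E\,Z\phi(Z),\qquad\eta(x)=\phi(x)-\kappa\sqrt{2/\pi}\;x .$$
Then $0<\kappa\le1$, and $\kappa\to1$ as $\epsilon\to0$. By (20) and (21), the pooled bet is
$$F=\kappa G+W,\qquad W=\operatorname{av}_A\eta(R_A/r).$$

The function $\eta$ is odd, is orthogonal to $x$ under the Gaussian measure, and has Gaussian norm at most $1$. Its expansion in orthonormal Hermite polynomials therefore starts at degree three. For Gaussians with correlation $\rho\in[0,1]$, this gives [14, Ch. 11]
$$\mathbb E\,\eta(Z)\eta(Z')=\sum_{n\ge3}\eta_n^2\rho^n\le\rho^3 ,$$
where the $\eta_n$ are the Hermite coefficients. Apply (23) to $H(x,x')=\eta(x)\eta(x')$, and then use (24) and (19):
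$$\mathbb E\|F-\kappa G\|_2^2\le\operatorname{av}_{A,B}\rho_{AB}^3+C_\epsilon2^{-\lambda}=o(\Phi).\tag{25}$$
Applying (23) to $x\phi(x)$ gives
$$\mathbb E\langle R,F\rangle=r\operatorname{av}_{A,s}\mathbb E\,Y_A\phi(Y_A)=\big(\kappa\sqrt{2/\pi}+o(1)\big)r .\tag{26}$$

Inequality (9) with $z=\kappa G$, together with (22) and (25), shows that $\mathbb E\|F\|_3^3=o(\Phi)$. Equation (25) also gives $\mathbb E\|F-G\|_2^2\le2(1-\kappa)^2g^2+o(\Phi)$. Substituting in (11),
$$\begin{aligned}\mathbb E\mathcal L(F)&\ge\kappa\sqrt{2/\pi}\;r+\tfrac12g^2-(1-\kappa)^2g^2-o(\Phi)\\&\ge\big[\kappa-2(1-\kappa)^2-o(1)\big]\Phi .\end{aligned}$$
Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

### D. The number of groups

For part (a) we use Maurey's sampling argument [15]. Draw $A_1,\dots,A_M$ independently and uniformly, and put $F_M=M^{-1}\sum_if_{A_i}$ with the bets of App. C5.

Given $\theta$, this bet has mean $F$ and pointwise variance at most $1/M=o(\Phi)$. Hence (25) and (26) hold with $F_M$ in place of $F$. These estimates and $|F|\le1-\epsilon$ were the only properties of $F$ used in the last step of App. C5. The optimal rate of the random pool thus has mean at least $(1-o(1))\Phi$. It is also at most $\Gamma_{l,k}$, so (a) follows from Theorem 1.

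For part (b), fix a family of at most $M$ groups. Let $V$ be the span of the $\chi_T$ with $T$ contained in one of them, and let $\Pi_V$ be the orthogonal projection onto $V$. Every pooled bet lies in $V$, so (8) gives
$$\mathcal L(F)\le\|\Pi_V\theta\|_2\|F\|_2-\tfrac16\|F\|_2^2\le\tfrac32\|\Pi_V\theta\|_2^2 .$$
We have $\mathbb E\|\Pi_V\theta\|_2^2=v\dim V$ and $\dim V\le\sum_{j\le k}\min\{\binom lj,M\binom kj\}$. There are at most $2^{lM}$ families. By (13),
$$\mathbb E\Gamma^{(M)}_{l,k}\le C\sum_{j\le k}\min(a_j,Mb_j^2)+CMl\,2^{-l}.\tag{27}$$
By (19), the last term is $o(M\Phi^2)$, and hence $o(\Phi)$.

If $\alpha>\alpha_2$, the sum in (27) is at most $M2^{-\lambda}\le CM\Phi^2=o(\Phi)$.

If $\alpha_1<\alpha<\alpha_2$, let $j_*$ be the least $j\ge k/2$ with $a_j\ge b_j$. By App. B, $j_*/l\to\beta\in(\alpha/2,\alpha)$. Ratios of consecutive $a_j$, and of consecutive $b_j$, are bounded above and below near $j_*$. Minimality of $j_*$ and (14) then give
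$$a_{j_*}\le Cb_{j_*}\le C\Psi\le C'\Phi .$$
For large $l$, we have $a_{j-1}/a_j\le\frac23$ for all $1\le j\le k$. The ratio $b_{j+1}^2/b_j^2=(k-j)/(j+1)$ decreases in $j$, and at $j=j_*+O(1)$ it tends to $(\alpha-\beta)/\beta\in(0,1)$. For each fixed $i$, two geometric series now bound the sum in (27) by
$$\sum_{j\le j_*-i}a_j+M\sum_{j>j_*-i}b_j^2\le C\big(\tfrac23\big)^i\Phi+C_iM\Phi^2 .$$
Let $l\to\infty$ and then $i\to\infty$. This proves Theorem 2. ∎

### E. Almost complete signals

#### 1. One missing signal

Let $s^i$ be $s$ with signal $i$ reversed. The group lacking signal $i$ receives the share $1/l$ and bets
$$f_i(s)=\frac l{l+2}\operatorname{sign}\big[\theta(s)+\theta(s^i)\big].$$
This bet does not depend on $s_i$. The sign rule is the one that defines a random threshold graph [16].

Condition on $\theta(s)=2p-1$. The $l$ signs at $s$ are then independent, and each is positive with probability $p$. If $K$ of them are positive, the pool places the fraction $(K+1)/(l+2)$ of its resources on $e=1$. This is Laplace's rule of succession, and we use the standard bound on its risk. The loss at $s$ relative to full information is
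$$p\log\frac{p(l+2)}{K+1}+(1-p)\log\frac{(1-p)(l+2)}{l-K+1}.$$
For binomial $K$ we have $\mathbb E[1/(K+1)]\le1/[(l+1)p]$, and likewise for $l-K$ with $1-p$. Jensen's inequality bounds the mean loss by $\log\frac{l+2}{l+1}$. This proves Theorem 3(a).

#### 2. A fixed number of missing signals

Call a set of $m=2^\lambda$ signal vectors that agree on $A$ a *fiber* of $A$. Multiplying every bet by $1-\delta$ lowers $\mathcal L$ by at most $-\log(1-\delta)$. The same holds for the objective in (7). We may therefore restrict all bets to $[-1+\delta,1-\delta]$, where $u$ is Lipschitz, and let $\delta\to0$ at the end.

*Lower bound.* Fix $\phi$. Use equal shares, and let $f_A(s)$ be $\phi$ evaluated at the $m$ values of $\theta$ on the fiber of $A$ through $s$. Given $\theta(s)$, each $f_A(s)$ has mean $F_\phi(\theta(s))$.

If $A^c\cap B^c=\emptyset$, the two fibers meet only at $s$, so $f_A(s)$ and $f_B(s)$ are conditionally independent. At most a fraction $\lambda^2/l$ of the pairs fail this condition. Thus
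$$\mathbb E\big[F(s)-F_\phi(\theta(s))\big]^2\le\lambda^2/l,$$
and $\liminf\mathbb E\Gamma_{l,l-\lambda}\ge\Gamma^*_\lambda$.

*Upper bound.* Divide $[-1,1]$ into $n$ equal cells, and round each $\theta(s)$ to the midpoint $\tilde\theta(s)$ of its cell. This changes $\mathcal L$ by at most $C_\delta/n$. The *pattern* of a fiber is the multiset of its rounded values.

For each $A$, the $2^k$ patterns are independent and identically distributed. There are at most $l^\lambda$ groups. By Hoeffding's inequality, with probability tending to $1$, the empirical law of the patterns is within $o(1)$ of their true law for every $A$.

On this event, take any shares and bets. Let $\phi_A$ assign to each pattern the average of $f_A$ over the fibers with that pattern, or $0$ if there are none. Regard $\phi=\sum_Aw_A\phi_A$ as a symmetric step function on $[-1,1]^m$. Counting the occurrences of a midpoint $x$ in each fiber gives
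$$2^{-l}\sum_{s:\,\tilde\theta(s)=x}F(s)=\frac1nF_\phi(x)+o(1),$$
uniformly over shares and bets. The fraction of $s$ with $\tilde\theta(s)=x$ is $1/n+o(1)$. Since $u$ is concave in its second argument,
$$\mathcal L(F)\le\frac1n\sum_xu\big(x,F_\phi(x)\big)+\frac{C_\delta}n+o(1).$$
The function $F_\phi$ is constant on cells and $u$ is affine in its first argument. The first term therefore equals $\mathbb Eu(X_1,F_\phi(X_1))\le\Gamma^*_\lambda$. Let $l\to\infty$, then $n\to\infty$, then $\delta\to0$. Since $0\le\Gamma_{l,k}\le\log2$, the two bounds give convergence in $L^1$.

*The value of the limit.* For $\lambda=1$, the choice $\phi=\operatorname{sign}(x_1+x_2)$ gives $F_\phi(x)=x$. This attains the largest possible value, $\mathbb E\psi(X_1)=\log2-\frac12$.

For $\lambda\ge2$, let $\bar X$ be the mean of $X_1,\dots,X_m$. Symmetry of $\phi$ gives
$$\mathbb E\,X_1F_\phi(X_1)=\mathbb E\,\bar X\phi(X_1,\dots,X_m)\le(3m)^{-1/2}<\tfrac13=\mathbb EX_1^2 .$$
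Pinsker's inequality states here that $\psi(x)-u(x,y)\ge\frac12(x-y)^2$. Combining it with the Cauchy–Schwarz inequality,
$$\log2-\tfrac12-\Gamma^*_\lambda\ge\tfrac32\big[\tfrac13-(3m)^{-1/2}\big]^2>0 .$$
This completes the proof of Theorem 3. ∎
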